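# The Polynomial-Time Risk of Smooth Tensor Factorization Is Set by the Testing Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor models are often smoothed with side information such as covariates, similarity graphs or group labels. We determine how accurately these models can be estimated, with unlimited computation and in polynomial time, over a general family of smoothness classes. For Hölder, Besov and graph-Laplacian balls, among others, the best polynomial-time risk is the minimax risk plus the squared minimax radius for *detecting* a signal in the same class *without* a rank constraint. A single estimator attains this risk over all these classes, up to logarithms. It needs no singular value condition or initialization, and it allows missing entries. For Gaussian observations, a lower bound with the same exponent follows from the hypergraphic planted clique conjecture.

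For an $\alpha$-Hölder function of $N$ scalar covariates with bounded Tucker rank, observed at $M$ random points, the minimax squared error is $M^{-2\alpha/(2\alpha+1)}$. The best polynomial-time error is $M^{-4\alpha/(4\alpha+N)}$, where for $\alpha<N/4$ we assume the hardness of noisy XOR. Giving each of $g$ groups its own core adds only a parametric term to the minimax risk, but it divides the effective sample size of efficient estimators by $\sqrt g$.

**Keywords:** Tucker decomposition, side information, heterogeneity, minimax testing, statistical–computational gaps

## 1 Introduction

The Tucker decomposition describes a multiway array by a small core and one factor matrix per mode (Kolda and Bader, 2009). In recommender systems, imaging and genomics, each mode also carries side information, and entries with similar side information tend to be close. Many methods therefore combine low rank with smoothing (Narita et al., 2012; Dai et al., 2019; Huang et al., 2026).

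Tarzanagh and Michailidis (2022) combine a Kronecker smoothing kernel with a shared core and group-specific cores. They aim for estimators that are both statistically optimal and computationally efficient, and they list the statistical limits of smooth tensor decomposition as an open question. For an $\alpha$-Hölder tensor with $M$ observed entries, they obtain squared error $M^{-2\alpha/(2\alpha+1)}$, up to logarithms, at every order $N$.

Their analysis leaves two questions open. First, it assumes that the summed distance between covariates has a density bounded away from zero, which fails for independent uniform covariates. It is thus unclear whether low rank really removes the dependence on $N$. Second, the bound concerns a global minimizer, while their algorithmic guarantee concerns a stationary point. It is thus unclear whether the rate can be computed.

We answer both questions through a general characterization. The *main contributions* are the following.

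**I.** We give a polynomial-time estimator with an oracle inequality (Theorem 3). Apart from a term that no estimator can avoid, it pays only $\sqrt{Q}$ noise units for a subarray with $Q$ entries. This is the price of detecting a signal there.

**II.** We compute the minimax risk and the polynomial-time risk of every class that is solid and symmetric within resolution levels (Theorem 6). Both are determined by the constant rank-one blocks that the class contains.

**III.** For classes that ignore the positions of coefficients at each resolution, we prove (Theorem 7)
$$
\text{polynomial-time risk}\;=\;\text{minimax risk}\;+\;(\text{minimax testing radius without the rank constraint})^2,
$$
up to subpolynomial factors. For matrices the second term never dominates.

Finally, we work out the rates for covariates, graphs and heterogeneous groups. The order-free rate above is indeed minimax for independent covariates. Under standard hardness conjectures, it is out of reach in polynomial time once $N\ge3$. For a rank-one Lipschitz function of three variables, the squared error is $M^{-2/3}$ with unlimited computation, $M^{-4/7}$ in polynomial time, and $M^{-2/5}$ if the rank is ignored.

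### 1.1 Related Literature

Order-free rates for low-rank functions are known when the individual *factors* have bounded smoothness norms (Kanagawa et al., 2016; Suzuki et al., 2016; Vandermeulen and Ledent, 2021). Suzuki et al. attain them by alternating minimization from a good starting point. Chhor et al. (2024) treat bivariate low-rank densities. We assume only that the *tensor* is smooth, as in the double core model, so a weak component may have rough factors. Lee and Wang (2023) find computational gaps for smooth tensors with unobserved covariates. Here the covariates are observed.

Computational thresholds are known for tensor PCA (Richard and Montanari, 2014; Zhang and Xia, 2018; Brennan and Bresler, 2020) and for tensor completion (Barak and Moitra, 2016; Montanari and Sun, 2018; Xia et al., 2021). The closest result is that of Luo and Zhang (2022), who locate the threshold for a rank-one signal with nearly flat factors and comparable dimensions and sparsities. It is also folklore that the tensor PCA threshold agrees with that of the $\chi^2$ test. We show that this agreement extends to estimation risk over whole families of classes, with unequal modes, many scales and arbitrarily ill-conditioned cores. The testing theory of Ingster and Suslina (2003) then supplies polynomial-time estimation rates.

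Several tools are borrowed. Ideal-risk bounds for thresholding go back to Donoho and Johnstone (1994), and aggregation with cloned observations to Nemirovski (2000). Zhang and Han (2019) screen slices and entries before a spectral step. Unbiased Gram estimates are used by Montanari and Sun (2018) and Xia et al. (2021). The determinant argument in Lemma 16 is in the spirit of Dunagan and Vempala (2004). Our reduction uses the rejection kernel of Ma and Wu (2015) and a variant of reflection cloning (Brennan et al., 2018; Luo and Zhang, 2022). It also merges modes to lower the order, a standard device (see Bresler and Harbuzova, 2026).

Section 2 introduces the model and Section 3 the estimator. Section 4 states the limits, Section 5 applies them, and Section 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean, Frobenius or $L^2$ norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. For a tensor $Z$, let $Z_{(n)}$ be its mode-$n$ unfolding, $Z_{n,i}$ its $i$th slice along mode $n$, and $Z_S$ its restriction to an index set $S$. It has *rank at most $r$* if every $Z_{(n)}$ does.

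The order $N\ge2$ and the rank $r$ are fixed. Constants $c,C$ depend only on them and on the constants in our assumptions. A large parameter $J$ bounds the number of coefficients and the sample size. We write $a\lesssim b$ if $a\le C(\log J)^Cb$, and $a\approx b$ if also $b\lesssim a$.

An algorithm is *efficient* if it runs in randomized time $J^{O(1)}$. As is customary, rounding in arithmetic and in Gaussian sampling is ignored. In the lower bounds and conjectures, algorithms may use polynomially many bits of advice, so an estimator may be tailored to its class.

## 2 A Smooth Tucker Model with Side Information

Let $\nu_n$ be the law of the side information $y_n$ in mode $n$, and let $(\varphi_{n,i})_{i\in[I_n]}$ be orthonormal in $L^2(\nu_n)$. Put $\nu=\bigotimes_n\nu_n$ and $\varphi_i(y)=\prod_n\varphi_{n,i_n}(y_n)$. A tensor $Z$ represents the function $f_Z=\sum_i z_i\varphi_i$. If a function has a Tucker decomposition with at most $r$ factors per mode, its coefficient tensor has rank at most $r$.

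**Definition 1 (Levels and boxes).** Each $[I_n]$ is partitioned into at most $C\log J$ *levels*. A *box* is a product $B=B_1\times\cdots\times B_N$ of levels. We write $k_n=|B_n|$.

We consider two observation models.

* **Model G.** We observe $X=Z+\sigma E$, where $E$ has independent standard normal entries.
* **Model S.** We observe $M$ independent pairs $(y,x)$ with $y\sim\nu$ and $\mathbb E[x\mid y]=f(y)$, where $|f|\le1$. Given $y$, the error $x-f(y)$ is sub-exponential with a fixed constant. Here $Z$ is the coefficient tensor of $f$, and $\sigma^2=1/M$.

Model G covers fully observed noisy tensors and the white noise model. Model S covers missing entries, with numerical, binary or count responses. In minimax statements for Model S, we take standard normal errors and, unless stated otherwise, $f=f_Z$.

**Assumption 1 (Model S only).** We can efficiently sample from $\nu$ and evaluate the basis. Moreover, every level satisfies
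$$
\sup_y\sum_{i\in B_n}|\varphi_{n,i}(y)|\le C\sqrt{k_n},\qquad \max_{i\in B_n}\int|\varphi_{n,i}|\,d\nu_n\le C/\sqrt{k_n}.
$$

This holds for compactly supported wavelets. It also holds for normalized indicators under a uniform law on $[I_n]$, which gives ordinary tensor completion.

**Definition 2 (Smoothness class).** A set $\Theta$ of tensors is a *smoothness class* if it has the following properties.

1. It is solid: if $Z\in\Theta$ and $|Z'|\le|Z|$ entrywise, then $Z'\in\Theta$.
2. It is invariant under level-preserving permutations of each $[I_n]$.
3. It lies in the ball of radius $J\sigma$ and contains a tensor with an entry at least $\sigma$. In Model S, also $|f_Z|\le1$ on $\Theta$.

It is *exchangeable* if it is invariant under all permutations of the entries within each box. We write $\Theta_r$ for its members of rank at most $r$.

### 2.1 Motivating Examples

**Covariates.** Let $y_n$ be uniform on the torus $[0,1)^d$. Use periodized Daubechies wavelets of regularity above $\alpha$, with one level per scale, truncated at a sufficiently large power of $1/\sigma$. With $\beta=\alpha/d$, the Besov body is
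$$
\Theta(\alpha,p)=\Big\{Z:\ |B|^{1/2-1/p}\|Z_B\|_{\ell_p}\le(\max_nk_n)^{-\beta}\ \text{ for every box }B\Big\}. \tag{1}
$$
The case $p=\infty$ corresponds to Hölder smoothness.

**Similarity graphs.** Let the basis of mode $n$ diagonalize a graph Laplacian with eigenvalues $0\le\lambda_{n,i}\le J$. Within-mode regularization corresponds to the ellipsoid
$$
\Big\{Z:\ \sum_i\big(1+\textstyle\sum_n\lambda_{n,i_n}\big)z_i^2\le1\Big\}. \tag{2}
$$
Take the dyadic ranges of $1+\lambda_{n,i}$ as levels. The ellipsoid then lies between constant multiples of an exchangeable class.

**Heterogeneous groups.** Suppose $g$ groups share their factors and group $j$ has core $G+H_j$, with $\sum_jH_j=0$. Treat the group label as an additional mode with the uniform law. Its two levels are the constant vector, which carries $G$, and the contrasts, which carry the $H_j$. The resulting tensor has order $N+1$ and rank at most $r^N$.

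Balls of group lasso and other mixed norms are also smoothness classes, though usually not exchangeable.

## 3 A Cover-and-Factorize Method

For $A\subset[N]$, a *slab of type $A$* is a subset of a box obtained by fixing the indices of the modes in $A$. It has $Q_A=\prod_{n\notin A}k_n$ entries. Single entries, fibers, slices and the box itself are all slabs. The method covers most of the signal by a few slabs and then factorizes each covered region. It uses two devices.

**Independent copies.** We form $K=O(\log J)$ independent unbiased copies of $Z$. In Model G they are $X+\sigma\sqrt K(W_j-\bar W)$, where $W_1,\dots,W_K$ are simulated standard Gaussian tensors with average $\bar W$. In Model S they are the averages of $x\,(\varphi_i(y))_i$ over $K$ disjoint batches of equal size. If $M<2K$, we simply output zero.

**Thresholded fitting.** For a box $B$, put $b=0$ in Model G and $b=\sigma^2\sqrt{|B|}$ in Model S. Given a unit tensor $W$, form $W^\flat$ by deleting in each box the entries with $b|w_i|>\sigma$. Put $\hat c_W=\langle X',W^\flat\rangle$ for a fresh copy $X'$. For an orthonormal family $\mathcal W$, define
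$$
\operatorname{Fit}(\mathcal W)=\sum_{W\in\mathcal W}\hat c_W\,\mathbf 1\{|\hat c_W|>2\tau\}\,W,\qquad \tau=C\sigma(\log J)^C .
$$
Call a type $A$ *usable* if $b^2\le\sigma^2\sqrt{Q_A}$. In Model G every type is usable.

> **Algorithm 1: Cover and factorize**
>
> For every box $B$ and every budget $m\in\{1,2,4,\dots\}$ with $m\le2\sqrt{|B|}$, run Steps 1–3.
>
> 1. **Cover.** Repeat the following $\lceil6\cdot2^N\log J\rceil$ times. Let $U$ be the part of $B$ not yet covered, and take two fresh copies $X',X''$. Give each slab $F$ the score $\langle X'_{F\cap U},X''_{F\cap U}\rangle$. For each usable type $A$, select the $\lfloor m/\sqrt{Q_A}\rfloor$ slabs of highest score, or all of them if there are fewer.
> 2. **Factorize.** For each type $A$, let $R_A$ be the union of its selected slabs, and skip it if empty. If $A=[N]$, apply Fit to the standard basis of $R_A$. Otherwise view $R_A$ as an array with one axis listing the slabs and one axis for each mode outside $A$. Let $n^*\notin A$ maximize $k_n$. Along every axis except $n^*$, unfold two fresh copies and keep the $r^N$ leading eigenvectors of $X'X''^\top+X''X'^\top$, or all of them if there are fewer. Apply Fit to the tensor products of these eigenvectors with the standard basis of $B_{n^*}$.
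> 3. **Patch.** Define $Z^{B,m}$ by giving each covered entry its value from the first region $R_A$ that contains it. Set the other entries to zero.
>
> Apply Fit to an orthonormal basis of the span of all the $Z^{B,m}$. Output the projection $\hat Z$ of the result onto the ball of radius $J\sigma$.

Copies are shared across boxes, budgets, types and axes, so $O(\log J)$ of them suffice. The algorithm is efficient and does not use $\Theta$.

### 3.1 An Oracle Inequality

Define
$$
\Psi(Z)=\sum_{n,i}\min\{\|Z_{n,i}\|^2,\sigma^2\},\qquad
\Phi(Z)=\min_{\mathcal F}\Big\{\sigma^2\sum_{F\in\mathcal F}\sqrt{|F|}+\|Z-Z_{\cup\mathcal F}\|^2\Big\},
$$
where $\mathcal F$ ranges over families of slabs. The functional $\Psi$ measures the cost of estimating one factor when the others are known. In $\Phi$, a slab costs the square root of its size.

**Theorem 3 (Oracle inequality).** *In either model, for every $Z$ with $\|Z\|\le J\sigma$,*
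$$
\|\hat Z-Z\|^2\lesssim\sigma^2+\Psi(Z)+\Phi(Z)+\min_{\operatorname{rank}Z_0\le r}\|Z-Z_0\|^2
$$
*with probability at least $1-J^{-3}$, and also in expectation.*

The term $\Phi$ disappears when all components are strong.

**Proposition 4.** *Let $Z$ have rank at most $r$ and norm at most $J\sigma$. Suppose every nonzero singular value $\lambda$ of its unfoldings satisfies $\lambda^2\ge C(\log J)^C(\sigma^2+\Psi(Z)+\Phi(Z))$ for a large enough $C$. Then an efficient refinement of $\hat Z$ has risk $\lesssim\sigma^2+\Psi(Z)$.*

## 4 Statistical and Computational Limits

Let $\mathcal R(\Theta_r)=\inf_{\tilde Z}\sup_{Z\in\Theta_r}\mathbb E\|\tilde Z-Z\|^2$ be the minimax risk.

**Definition 5 (Blocks).** A *block* is a tensor $h\mathbf 1_S$, where $h>0$ and $S=S_1\times\cdots\times S_N$ is a nonempty subset of one box. Put $s_n=|S_n|$ and $w(S)=\prod_n\min\{s_n,\sqrt{k_n}\}$. With suprema over the blocks in $\Theta$, set
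$$
\operatorname{stat}(\Theta)=\sup\min\{h^2|S|,\ \sigma^2\max_ns_n\},\qquad
\operatorname{comp}(\Theta)=\sup\min\{h^2|S|,\ \sigma^2w(S)\}.
$$

Both quantities are at least $\sigma^2$. The lower bound uses the following conjecture (see Zhang and Xia, 2018; Brennan and Bresler, 2020; Luo and Zhang, 2022). A test *succeeds* if both its error probabilities tend to zero along some infinite sequence of sizes.

**Conjecture 1 (Hypergraphic planted clique).** Fix $q\ge2$ and $0<\epsilon<1/2$. No polynomial-time test succeeds in distinguishing a uniformly random $q$-uniform hypergraph on $V$ vertices from one with a clique planted on $\lceil V^{1/2-\epsilon}\rceil$ random vertices.

**Theorem 6 (Characterization of both risks).** *Let $\Theta$ be a smoothness class, possibly depending on $J$.*

*(a) In either model, $c\operatorname{stat}(\Theta)\le\mathcal R(\Theta_1)\le\mathcal R(\Theta_r)\lesssim\operatorname{stat}(\Theta)$.*

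*(b) In either model, Algorithm 1 has risk $\lesssim\operatorname{stat}(\Theta)+\operatorname{comp}(\Theta)$ on $\Theta_r$.*

*(c) Assume Conjecture 1. In Model G, for every $\delta>0$, every efficient estimator $\tilde Z$ and all large $J$,*
$$
\sup_{Z\in\Theta_1}\mathbb E\|\tilde Z-Z\|^2\ge J^{-\delta}\big(\operatorname{stat}(\Theta)+\operatorname{comp}(\Theta)\big).
$$
*The same holds in Model S with the supremum in $\operatorname{comp}$ restricted to boxes with $|B|\le M$.*

We call $R$ the *polynomial-time risk* if Algorithm 1 has risk $\lesssim R$ and, under Conjecture 1, every efficient estimator has worst-case risk at least $J^{-o(1)}R$.

Let $\rho(\Theta)$ be the minimax testing radius in Model G. It is the infimum of those $\rho$ for which some test of
$$
Z=0\qquad\text{against}\qquad Z\in\Theta,\ \|Z\|\ge\rho
$$
has worst-case error probabilities summing to at most $1/2$. This definition involves neither rank nor computation.

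**Theorem 7 (Efficient estimation and testing).** *If $\Theta$ is exchangeable, then $\operatorname{comp}(\Theta)\approx\rho(\Theta)^2$. Hence the polynomial-time risk of $\Theta_r$ in Model G is*
$$
\mathcal R(\Theta_r)+\rho(\Theta)^2 .
$$
*If $N=2$, then $\rho(\Theta)^2\lesssim\mathcal R(\Theta_r)$, and Algorithm 1 is minimax up to logarithms.*

By Proposition 4, the gap is caused entirely by weak components. If all nonzero squared singular values exceed this risk by a suitable power of $\log J$, the minimax rate is attained efficiently.

## 5 Applications

### 5.1 Hölder Tensors with Missing Entries

For rough signals in Model S we use a second standard conjecture, in the parametrization of Bresler and Harbuzova (2026, Believed Hardness 2.1).

**Conjecture 2 (Noisy XOR).** Fix $N\ge3$, $0\le\lambda\le N/2$ and $\gamma>\lambda/2$. Let $u\in\{\pm1\}^V$ be uniform. Draw $\lceil V^{N/2+\lambda}\rceil$ independent uniform $N$-subsets $T\subset[V]$, each labeled by an independent sign of mean $V^{-\gamma}\prod_{j\in T}u_j$. No polynomial-time test succeeds in distinguishing these labels from uniform signs.

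**Corollary 8.** *In Model S, let $f$ range over functions on the torus $([0,1)^d)^N$ with $\alpha$-Hölder norm at most one and Tucker rank at most $r$.*

1. *The minimax squared $L^2$ error is $\approx M^{-2\alpha/(2\alpha+d)}$.*
2. *Algorithm 1 has squared error $\lesssim M^{-4\alpha/(4\alpha+Nd)}$.*
3. *For $N\ge3$, every efficient estimator has worst-case squared error at least $M^{-4\alpha/(4\alpha+Nd)-o(1)}$, even when $r=1$. This assumes Conjecture 1 if $\alpha\ge Nd/4$ and Conjecture 2 otherwise.*

Thus low rank reduces the effective dimension from $Nd$ to $d$ statistically, but only to $Nd/2$ computationally.

### 5.2 Spatially Inhomogeneous Signals

**Corollary 9.** *In Model G, consider (1) with $\pi=(2/p-1)_+$ and $2\beta>N\pi$. The minimax and polynomial-time risks of $\Theta(\alpha,p)_r$ have the form $\sigma^{2a/(a+1)}$, with respectively*
$$
a=2\beta-(N-1)\pi\qquad\text{and}\qquad a=4\beta/N-\pi .
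$$

These values differ by $(N-2)(2\beta/N-\pi)$, so there is a gap for every $N\ge3$. The second is the $Nd$-dimensional form of the Besov testing exponent of Lepski and Spokoiny (1999).

By contrast, bounded smooth factors give the stronger constraint $\|Z_B\|\le C|B|^{-\beta}$. For that class, $\operatorname{comp}\lesssim\sup_w\min\{w^{-4\beta},\sigma^2w\}\lesssim\operatorname{stat}$, so there is no gap.

### 5.3 Similarity Graphs

**Corollary 10.** *In Model G, consider (2) and put $K_n(\varepsilon)=\#\{i:1+\lambda_{n,i}\le\varepsilon^{-2}\}$. The minimax and polynomial-time risks at rank $r$ are, respectively,*
$$
\sup_{\varepsilon}\min\Big\{\varepsilon^2,\ \sigma^2\max_nK_n(\varepsilon)\Big\}\qquad\text{and}\qquad
\sup_{\varepsilon}\min\Big\{\varepsilon^2,\ \sigma^2\max_nK_n(\varepsilon)+\sigma^2\prod_nK_n(\varepsilon)^{1/2}\Big\}.
$$

### 5.4 Heterogeneous Groups

**Corollary 11.** *In Model G, consider $g$ groups with cores $G+H_j$ and $N$ covariate modes, where $2\le g\le\sigma^{-2}$. Suppose $\|Z_B\|\le k^{-\beta}$ for every box, where $k$ is the largest of its $N$ covariate level sizes. The minimax and polynomial-time risks are, respectively,*
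$$
(\sigma^2)^{\frac{2\beta}{2\beta+1}}+\sigma^2g\qquad\text{and}\qquad(\sigma^2\sqrt g)^{\frac{4\beta}{4\beta+N}}+\sigma^2g .
$$

Here $\sigma^{-2}$ plays the role of the total sample size. Up to $\sigma^{-2/(2\beta+1)}$ groups are statistically free, but efficient estimators lose a factor $\sqrt g$ in sample size. Heterogeneity therefore creates a gap even when each group contributes only a smooth matrix.

## 6 Conclusion

For smooth low-rank tensors, the minimax risk is the cost of estimating one factor. Polynomial-time estimators also pay a detection cost, which for exchangeable classes is the classical testing radius. One estimator attains this bound over all classes at once.

The computational lower bounds are conditional. With missing entries, they cover boxes no larger than the sample, and Hölder classes of every smoothness. Larger boxes in general classes remain open. We have also kept the order and rank fixed and the sampling law known.

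## Appendix A. Analysis of Algorithm 1

The probabilistic bounds below fail with probability at most $J^{-C'}$, for any prescribed $C'$. We use them $J^{O(1)}$ times. Each use concerns one copy, with index sets and matrices determined by other copies. We may therefore assume that all the bounds hold together.

Fix a box $B$. In Model S, Assumption 1 and $|f|\le1$ give $|z_i|\le C|B|^{-1/2}$ on $B$. So in both models
$$
b\|Z_B\|_\infty\le C\sigma^2. \tag{3}
$$

**Lemma 12.** *Let $D\subset[N]$. Let $E$ be an $a\times a'$ matrix of noise entries from one copy, with rows indexed by a subset of $\prod_{n\in D}B_n$ and columns by a subset of $\prod_{n\notin D}B_n$. For a fixed matrix $W$ with $a'$ rows and at most $J$ columns,*
$$
\|EW\|_{\rm op}\lesssim\sigma\sqrt a\,\|W\|_{\rm op}+\sigma\|W\|+b\|W\|_{2,\infty}.
$$

*Proof.* For a standard Gaussian matrix $G$, Chevet's inequality gives $\mathbb E\|GW\|_{\rm op}\le\sqrt a\|W\|_{\rm op}+\|W\|$. The map $G\mapsto\|GW\|_{\rm op}$ is $\|W\|_{\rm op}$-Lipschitz. Gaussian concentration settles Model G.

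In Model S, $EW$ is a centered average of $\lfloor M/K\rfloor$ independent matrices $Y=x\,u\,(W^\top v)^\top$. Here $u$ and $v$ list the basis products for the rows and columns. They depend on disjoint sets of modes, so they are independent, and both have identity second moment. Since $\mathbb E[x^2\mid y]\le C$,
$$
\|\mathbb EYY^\top\|_{\rm op}\le C\|W\|^2,\qquad\|\mathbb EY^\top Y\|_{\rm op}\le Ca\|W\|_{\rm op}^2 .
$$
Assumption 1 gives
$$
\|Y\|_{\rm op}\le|x|\,\|u\|_{\ell_1}\|v\|_{\ell_1}\|W\|_{2,\infty}\le C|x|\sqrt{|B|}\,\|W\|_{2,\infty}.
$$
Truncate $x$ at $C\log J$. With the required probability this changes no observation, and it changes $\mathbb EY$ by at most $b\|W\|_{2,\infty}$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) now gives the claim. ∎

Taking $D=\emptyset$, then $W=I$, then $D=[N]$, gives three special cases. For a tensor $W$ on $B$ and a set $S\subset B$,
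$$
|\langle E,W\rangle|\lesssim\sigma\|W\|+b\|W\|_\infty,\qquad
\|E\|_{\rm op}\lesssim\sigma(\sqrt a+\sqrt{a'})+b,\qquad
\|E_S\|\lesssim\sigma\sqrt{|S|}+b. \tag{4}
$$

**Lemma 13.** *Let $\Pi$ be the projection onto the span of $\mathcal W$. Then*
$$
\|\operatorname{Fit}(\mathcal W)-\Pi Z\|^2\le9\sum_{W\in\mathcal W}\min\{\langle Z,W\rangle^2,\tau^2\}.
$$
*The right side is $\lesssim\Psi(Z)$ if, for some mode, each member of $\mathcal W$ is supported on one slice and each slice supports at most $C$ members.*

*Proof.* In each box, at most $b^2/\sigma^2$ entries of $W$ are deleted. By (3), $Z$ has norm at most $C\sigma$ on these entries. The remaining entries contribute noise $\lesssim\sigma$, by (4). There are $\lesssim1$ boxes, so $|\hat c_W-\langle Z,W\rangle|\le\tau$.

A retained coefficient therefore has true size at least $\tau$ and error at most $\tau$. A discarded one has true size at most $3\tau$. This proves the inequality. By Bessel's inequality, slice $i$ contributes at most $\min\{\|Z_{n,i}\|^2,C\tau^2\}$ to the sum. ∎

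**Lemma 14.** *For some budget $m$ with $\sigma^2m\le\sigma^2+2\Phi(Z_B)$, the set $U$ left uncovered by Step 1 satisfies $\|Z_U\|^2\lesssim\sigma^2+\Phi(Z_B)$.*

*Proof.* Let $\mathcal F$ attain $\Phi(Z_B)$, and let $m$ be the smallest budget that is at least $\sum_{F\in\mathcal F}\sqrt{|F|}$. It exists because $\Phi(Z_B)\le\sigma^2\sqrt{|B|}$. By (3), a slab of unusable type has
$$
\|Z_F\|^2\le CQ_A\sigma^4/b^2\le C\sigma^2\sqrt{Q_A}.
$$
So the usable members of $\mathcal F$ cover all of $Z_B$ except a part of squared norm $\eta\le C\Phi(Z_B)$.

Consider one round. Put $e=\|Z_U\|^2$ and $e_F=\|Z_{F\cap U}\|^2$, and let $\hat e_F$ be the score. By (3) and (4),
$$
|\hat e_F-e_F|=\big|\langle E'+E'',Z_{F\cap U}\rangle+\langle E',E''_{F\cap U}\rangle\big|\lesssim\sigma\sqrt{e_F}+\sigma^2\sqrt{Q_A}+b^2 .
$$
For usable types this gives $|\hat e_F-e_F|\le e_F/2+\ell\sigma^2\sqrt{Q_A}$, with $\ell\lesssim1$.

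Suppose $e>\eta$. For some usable type $A$, the members of $\mathcal F$ of that type have $\sum e_F\ge2^{-N}(e-\eta)$. There are at most $\lfloor m/\sqrt{Q_A}\rfloor$ of them. Add arbitrary slabs of type $A$ until there are as many as the algorithm selects. Comparing total scores gives
$$
\tfrac32\sum_{\text{selected }F}e_F\ge2^{-N-1}(e-\eta)-2\ell\sigma^2m .
$$
Slabs of one type are disjoint, so the next value $e'$ of $e$ satisfies
$$
e'-\eta\le(1-2^{-N}/3)(e-\eta)+2\ell\sigma^2m .
$$
This also holds when $e\le\eta$, because $e'\le e$. Iterating from $e\le J^2\sigma^2$ proves the lemma. ∎

**Lemma 15.** *Let $Y$ be an $a\times a'$ matrix of entries of $Z$, indexed as in Lemma 12. Write $Y=Y_0+\Delta$ with $\operatorname{rank}Y_0\le R=r^N$. Let $P$ project onto the $R$ leading eigenvectors of $\Gamma=(X'X''^\top+X''X'^\top)/2$, formed from two copies of $Y$. Then*
$$
\|(I-P)Y\|^2\lesssim\omega:=\sigma^2(a+\sqrt{aa'})+b^2+\|\Delta\|^2 .
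$$

*Proof.* Assume $a>R$, since otherwise $P=I$. Put $\zeta=\sigma\sqrt a+b$. Apply Lemma 12 to $E'$ with $W=E''^\top$. We have $\|W\|\le\sqrt a\|W\|_{\rm op}$, and (4) gives $\|W\|_{\rm op}\lesssim\zeta+\sigma\sqrt{a'}$ and $\|W\|_{2,\infty}\lesssim\zeta$. Hence $\|E'E''^\top\|_{\rm op}\lesssim\omega$.

Next apply Lemma 12 to an orthonormal basis of the row space of $Y_0$, and to $\Delta^\top$. For $E\in\{E',E''\}$ and all unit vectors $v$, this gives
$$
|v^\top EY^\top v|\lesssim\zeta(\|Y_0^\top v\|+\|\Delta\|)\le\zeta(\|Y^\top v\|+2\|\Delta\|).
$$
Thus, for some $\omega'\lesssim\omega$ and all unit $v$,
$$
\tfrac12\|Y^\top v\|^2-\omega'\le v^\top\Gamma v\le\tfrac32\|Y^\top v\|^2+\omega'.
$$
On the orthogonal complement of the column space of $Y_0$, the upper bound is $\lesssim\omega$. So the $(R+1)$st eigenvalue of $\Gamma$ is $\lesssim\omega$. The lower bound, applied to $v\in\ker P$, then gives $\|(I-P)Y\|_{\rm op}^2\lesssim\omega$. Finally,
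$$
\|(I-P)Y\|\le\sqrt R\,\big(\|(I-P)Y\|_{\rm op}+\|\Delta\|\big)+\|\Delta\|. \qquad∎
$$

### Proof of Theorem 3

Write $Z=Z_0+\Delta$, with $Z_0$ of rank at most $r$. Fix a box and the budget $m$ of Lemma 14. If $R_A$ consists of $t\ge1$ slabs, then $t\sqrt{Q_A}\lesssim m$. For $A=[N]$, Lemma 13 gives squared error $\lesssim\sigma^2m$ on $R_A$.

Otherwise, consider an axis other than $n^*$. Its length $a$ is either $t$ or some $k_n\le\sqrt{Q_A}$. The corresponding unfolding has $aa'=tQ_A$ entries, and that of $Z_0$ has rank at most $r^N$. Also $b^2\le\sigma^2\sqrt{Q_A}$. By Lemma 15, projecting along this axis loses squared norm $\lesssim\sigma^2m+\|\Delta\|^2$.

The loss from projecting along all these axes is at most the sum of the separate losses. By Lemma 13, fitting adds $\lesssim\Psi(Z)$. Summing over types and adding the uncovered part gives
$$
\|Z^{B,m}-Z_B\|^2\lesssim\sigma^2+\Phi(Z_B)+\Psi(Z)+\|\Delta\|^2 .
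$$
There are $\lesssim1$ boxes, and $\sum_B\Phi(Z_B)=\Phi(Z)$. The span used in the last step contains the sum of these estimates and has dimension $\lesssim1$. So Lemma 13 adds only $\lesssim\sigma^2$.

The final projection cannot increase the error. It also bounds the squared error by $4J^2\sigma^2$ on the failure event, which gives the bound in expectation. ∎

### Proof of Proposition 4

We use the following fact. If a matrix $Y$ has rank at most $r$ and $P$ projects onto the $r$ leading left singular vectors of $\tilde Y$, then $\|(I-P)Y\|\le2\|\tilde Y-Y\|$.

Let $P_n$ be this projection for $\hat Z_{(n)}$. Put $\Pi_n=\bigotimes_{j\ne n}P_j$, and let $\lambda$ be the least nonzero singular value among the unfoldings of $Z$. Theorem 3 and the hypothesis give $\|Z_{(n)}(I-\Pi_n)\|\le\lambda/2$. The columns of this matrix lie in the column space of $Z_{(n)}$, so
$$
\|v^\top Z_{(n)}\|\le2\|v^\top Z_{(n)}\Pi_n\|\quad\text{for all }v. \tag{5}
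$$
Apply Fit to the products of the standard basis of mode $n$ with an orthonormal basis of the range of $\Pi_n$. By Lemma 13, this estimates $Z_{(n)}\Pi_n$ with squared error $\lesssim\Psi(Z)$. Let $P'_n$ project onto the $r$ leading left singular vectors of the estimate. The fact above and (5) give $\|(I-P_n')Z_{(n)}\|^2\lesssim\Psi(Z)$.

A last Fit on the range of $\bigotimes_nP_n'$ adds at most $9r^N\tau^2$. Projecting onto the ball of radius $J\sigma$ gives the bound in expectation. ∎

## Appendix B. Minimax Risk and the Testing Radius

The next lemma reduces low-rank tensors to blocks, with no condition on the core.

**Lemma 16.** *Let $Z$ have rank at most $r$ and $\|Z\|\le J\sigma$. Each box can be partitioned into $\lesssim1$ product sets, called cells, with the following property. Every cell $S$ with $\|Z_S\|\ge\sigma$ contains a product set $S'$ such that $|S_n'|\gtrsim|S_n|$ for all $n$, and $|z_i|\ge\|Z_S\|/(4\sqrt{|S|})$ on $S'$.*

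*Proof.* Write $z_i=G(u_{1,i_1},\dots,u_{N,i_N})$. Here the core $G$ is viewed as a multilinear form, and the $u_{n,i}$ are the rows of factor matrices with orthonormal columns. Put $\varepsilon=2^{-N}J^{-2}$ and $\mu=2r\log(2/\varepsilon)$. For a set $T$ of indices in mode $n$, let
$$
\Sigma_T=\varepsilon I+\sum_{i\in T}u_{n,i}u_{n,i}^\top,\qquad\text{so that}\quad\varepsilon I\preceq\Sigma_T\preceq2I .
$$

Start with a set $T$ of size $s$. While some $i\in T$ has $u_{n,i}^\top\Sigma_T^{-1}u_{n,i}>\mu/s$, remove it. Each removal multiplies $\det\Sigma_T$ by less than $e^{-\mu/s}$, so at most $s/2$ indices are removed. The remaining set satisfies
$$
u_{n,i}^\top\Sigma_T^{-1}u_{n,i}\le\mu/|T|\quad\text{for all }i\in T. \tag{6}
$$
Repeat the procedure on the removed indices. This partitions each level into at most $1+\log_2J$ sets satisfying (6). The cells are the products of these sets.

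Fix a cell $S$ with $\|Z_S\|\ge\sigma$, and put $a=\|Z_S\|/\sqrt{|S|}$. By (6), the vectors $v_{n,i}=(|S_n|/\mu)^{1/2}\Sigma_{S_n}^{-1/2}u_{n,i}$ lie in the unit ball. On $S$ we have $z_i=H(v_{1,i_1},\dots,v_{N,i_N})$ for a multilinear form $H$ with
$$
\|H\|^2=\frac{\mu^N}{|S|}\Big\langle G,\Big(\bigotimes_n\Sigma_{S_n}\Big)G\Big\rangle\le\frac{\mu^N}{|S|}\big(\|Z_S\|^2+2^N\varepsilon\|Z\|^2\big)\le2\mu^Na^2 .
$$
In particular $z_i^2\le2\mu^Na^2$ on $S$. The entries with $|z_i|\ge a/2$ carry at least three quarters of $\|Z_S\|^2$, so there are $\gtrsim|S|$ of them.

Partition the unit ball into $\lesssim1$ pieces of diameter at most $(4N\sqrt{2\mu^N})^{-1}$. This partitions each $S_n$, and hence splits $S$ into $\lesssim1$ product sets. On each of them $z_i$ varies by at most $a/4$. One of them, $S'$, contains $\gtrsim|S|$ entries with $|z_i|\ge a/2$, so $|z_i|\ge a/4$ throughout $S'$. Finally, $|S'|\gtrsim|S|$ forces $|S_n'|\gtrsim|S_n|$ for every $n$. ∎

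**Lemma 17.** *Every $Z\in\Theta_r$ has $\Phi(Z)\lesssim\operatorname{comp}(\Theta)$ and $\Psi(Z)\lesssim\operatorname{stat}(\Theta)$.*

*Proof.* Cover a cell $S$ by slabs of type $A=\{n:s_n\le\sqrt{k_n}\}$. This takes $\prod_{n\in A}s_n$ slabs and costs exactly $\sigma^2w(S)$. We may instead leave $S$ uncovered. Hence
$$
\Phi(Z)\le\sum_S\min\{\|Z_S\|^2,\sigma^2w(S)\}.
$$
If $\|Z_S\|<\sigma$, the term for $S$ is at most $\sigma^2\le\operatorname{comp}(\Theta)$. Otherwise Lemma 16 and solidity give a block $h\mathbf 1_{S'}\in\Theta$ with $h^2|S'|\gtrsim\|Z_S\|^2$ and $w(S')\gtrsim w(S)$. The term is then $\lesssim\operatorname{comp}(\Theta)$. There are $\lesssim1$ cells, which proves the first bound.

For the second, fix $n$ and shrink each slice $Z_{n,i}$ to norm $\min\{\|Z_{n,i}\|,\sigma\}$. The result $W$ lies in $\Theta_r$, and $\|W\|^2$ is the contribution of mode $n$ to $\Psi(Z)$. Every block dominated by $|W|$ has $h^2|S'|\le\sigma^2|S'_n|$, and therefore $h^2|S'|\le\operatorname{stat}(\Theta)$. Lemma 16, applied to $W$, now gives $\|W\|^2\lesssim\operatorname{stat}(\Theta)$. ∎

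### Proof of Theorem 6(a) and (b)

Part (b) follows from Theorem 3 and Lemma 17.

For the lower bound in (a), take a block in $\Theta$ and a mode $n$ maximizing $s_n$. Decrease $h$, if necessary, until $h^2|S|\le\sigma^2s_n$. Changing the signs of the $s_n$ slices gives a hypercube in $\Theta_1$. In either model, neighboring vertices have Kullback–Leibler divergence at most $2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $ch^2|S|$.

For the upper bound, consider each product set $S\subset\prod_n[I_n]$. Take a $\sigma$-net of the tensors supported on $S$ with rank at most $r$ and norm at most $J\sigma$. By encoding the support and discretizing the core and factors, we can give the net points code lengths $\ell(W)\lesssim1+\sum_ns_n$ with $\sum_We^{-\ell(W)}\le1$. In Model S, clip the corresponding functions to $[-1,1]$.

Let $p$ be the true density of the data, $p_W$ its density under $W$, and $\mathcal A(W)=\int\sqrt{p\,p_W}$. Let $\hat W$ maximize $\log p_W-2\ell(W)$. We follow Barron and Cover (1991) and Barron et al. (2008). Jensen's inequality, applied to $\mathbb E\sum_We^{-\ell(W)}\sqrt{p_W/p}/\mathcal A(W)\le1$, gives
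$$
\mathbb E[-2\log\mathcal A(\hat W)]\le\min_W\{\mathrm{KL}(p,p_W)+2\ell(W)\}.
$$
In both models, $-\log\mathcal A$ and $\mathrm{KL}$ are within constant factors of the squared distance divided by $\sigma^2$.

Choose $S_n=\{i:\|Z_{n,i}\|>\sigma\}$. Then $\|Z-Z_S\|^2+\sigma^2\sum_ns_n\le\Psi(Z)$. The risk is therefore $\lesssim\sigma^2+\Psi(Z)$, and Lemma 17 finishes the proof. ∎

### Proof of Theorem 7

Consider the members of $\Theta$ that equal $h>0$ on $s$ entries of one box $B$ and vanish elsewhere. Let $\vartheta$ be the supremum over them of
$$
\min\{h^2s,\ \sigma^2s,\ \sigma^2\sqrt{|B|}\}.
$$
Since $w(S)\le\min\{|S|,\sqrt{|B|}\}$, we have $\operatorname{comp}(\Theta)\le\vartheta$. Conversely, write $s=|B|^t$ with $0\le t\le1$, and take $s_n=\lfloor k_n^t\rfloor$. By exchangeability and solidity, $\Theta$ contains a block of height $h$ with these side lengths. Hence $\operatorname{comp}(\Theta)\ge2^{-N}\vartheta$. It remains to show $\rho^2\approx\vartheta$.

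*Lower bound.* This is the classical argument (see Baraud, 2002). Put $\chi=\min\{h^2/\sigma^2,\ 1/2,\ \sqrt{|B|}/(2s)\}$. Place independent signs of size $\sigma\sqrt\chi$ on a uniform $s$-subset of $B$. This prior is supported on $\Theta$.

The second moment of its likelihood ratio is $\mathbb E(\cosh\chi)^H$, where $H$ is the overlap of two independent supports. Comparing $H$ with a binomial variable (Hoeffding, 1963) bounds this by
$$
(1+s\chi^2/|B|)^s\le e^{1/4}.
$$
So the errors of every test sum to more than $1/2$. Hence $\rho^2\ge\sigma^2s\chi$, and taking the supremum gives $\rho^2\ge\vartheta/2$.

*Upper bound.* Reject if $\|X\|_\infty>3\sigma\sqrt{\log J}$, or if $\|X_B\|^2-\sigma^2|B|>C\sigma^2\sqrt{|B|}\log J$ for some box. The level tends to zero.

Suppose $Z\in\Theta$ and $\|Z\|^2\ge(\log J)^{C'}\vartheta$, with $C'$ large. If $z_{(s)}$ is the $s$th largest modulus in a box, then $\|Z_B\|^2\le(1+\log|B|)\max_ssz_{(s)}^2$. So some box and some $s$ satisfy $sz_{(s)}^2\ge\vartheta\log^3J$. By solidity and the definition of $\vartheta$, this forces $\sigma^2\min\{s,\sqrt{|B|}\}\le\vartheta$. Therefore
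$$
z_{(s)}^2\ge\sigma^2\log^3J\qquad\text{or}\qquad\|Z_B\|^2\ge\sigma^2\sqrt{|B|}\log^3J .
$$
In either case the test rejects with probability tending to one.

*Matrices.* Let $N=2$ and $k_1\ge k_2$. Move the $s$ entries into one column if $s\le k_1$, and fill $\lfloor s/k_1\rfloor$ columns otherwise. The resulting block has $|S|\ge s/2$ and $s_1\ge\min\{s,\sqrt{|B|}\}$. Hence $\vartheta\le2\operatorname{stat}(\Theta)$. ∎

## Appendix C. The Computational Lower Bound

### Proof of Theorem 6(c)

Write $R=\operatorname{comp}(\Theta)$. By part (a), it suffices to rule out an efficient estimator with risk at most $J^{-\delta}R$ on $\Theta_1$ for infinitely many $J$, where $0<\delta<1$. If there is one, part (a) also gives $R\ge cJ^\delta\sigma^2$.

Choose a block in $\Theta$ with $\min\{h^2|S|,\sigma^2w\}\ge R/2$, where $w=w(S)$. Put $t_n=\min\{s_n,\sqrt{k_n}\}$ and $v=\lceil J^{\delta/(8N)}\rceil$. Let $q_n\ge0$ be the largest integer with $v^{q_n}\le\max\{1,t_n^2/2\}$, and let $q=\sum_nq_n$. Then
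$$
v^q\le J,\qquad v^{q/2}\ge cwJ^{-\delta/16}\ge cJ^{15\delta/16}.
$$
So $2\le q\le8N/\delta$. Pass to a subsequence on which the $q_n$ are constant. We turn the estimator into a test for Conjecture 1 with this $q$, with $V=qv$ and $\epsilon=\delta/16$.

**Step 1: Gaussian entries.** Split the vertices into $q$ parts of size $v$. Keep the indicators of the hyperedges that meet every part. Let $p_\theta$ be the $N(\theta,1)$ density, with $\theta=1/\log J$. Replace each $1$ by a draw from $p_\theta$. Replace each $0$ by a draw from the density proportional to $(2p_0-p_\theta)_+$, obtained by rejection sampling from $p_0$.

The function $2p_0-p_\theta$ is negative only beyond $(\log2)/\theta$. So a fair bit becomes $N(0,1)$ up to total variation $J^{-\omega(1)}$, and the total error over all entries is $o(1)$.

**Step 2: Merging modes.** Merge $q_n$ of the parts into mode $n$, which then has $v^{q_n}$ indices. Under the null, the tensor is pure noise. Given the planted clique, its mean is $\theta\bigotimes_n\mathbf 1_{T_n}$ for some sets $T_n$. With probability $1-o(1)$, every part contains between $cv^{1/2-\epsilon}$ and $\sqrt v$ clique vertices. In that case
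$$
|T_n|\le t_n,\qquad\prod_n|T_n|\ge cv^{q/2-q\epsilon}\ge cwJ^{-\delta/8}. \tag{7}
$$

**Step 3: Spreading the signal.** Put $e_n=\lfloor s_n/t_n\rfloor\ge1$. Choose $\lfloor k_n/e_n\rfloor$ disjoint groups of size $e_n$ in $B_n$. Together they contain at least $\max\{1,k_n/2\}$ indices. Embed the $v^{q_n}$ indices into their union by a uniformly random injection. Fill all other entries of the full tensor with independent standard normal noise.

Within each group, apply the orthogonal discrete cosine transform along mode $n$. Its entries have modulus at most $\sqrt{2/e_n}$. The noise remains standard Gaussian, and $\mathbf 1_{T_n}$ becomes a vector $a_n$ of the same norm. This vector is supported on at most $|T_n|e_n\le s_n$ indices of $B_n$.

A group receives at most two points of $T_n$ on average, and it receives at least $j$ with probability at most $2^j/j!$. So with probability $1-o(1)$, no group receives more than $\log J$ points. Then $\|a_n\|_\infty^2\lesssim t_n/s_n$. By (7), the mean $Y=\theta\bigotimes_na_n$ satisfies
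$$
\|Y\|_\infty^2\lesssim w/|S|,\qquad\|Y\|^2\gtrsim wJ^{-\delta/8}.
$$

**Step 4: Scaling.** Add and subtract an independent standard Gaussian tensor, and divide by $\sqrt2$. This gives two independent copies with mean $Y/\sqrt2$. Multiply both by $\sigma\gamma$, where
$$
\gamma^2=J^{-\delta/8}R/(\sigma^2w)\le1,
$$
and add noise to restore the variance $\sigma^2$. The results $X',X''$ follow Model G with a rank-one mean $Z^*$, and
$$
\|Z^*\|_\infty^2\lesssim J^{-\delta/8}h^2,\qquad\|Z^*\|^2\gtrsim J^{-\delta/4}R .
$$
For large $J$, $|Z^*|$ is dominated by a level-preserving permutation of $h\mathbf 1_S$. Hence $Z^*\in\Theta_1$.

**Step 5: Testing.** Compute $\tilde Z$ from $X'$. Reject if $\langle X'',\tilde Z\rangle>\sigma\|\tilde Z\|\log J$. Under the null this has probability $o(1)$.

Under the alternative, Markov's inequality gives $\|\tilde Z-Z^*\|^2\le J^{-\delta/2}R=o(\|Z^*\|^2)$ with probability $1-o(1)$. Since $\|Z^*\|\gtrsim\sigma J^{3\delta/8}$, the test rejects with probability $1-o(1)$. It runs in time polynomial in $V$, with the parameters of the block as advice. This contradicts Conjecture 1.

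**Model S.** Let $R$ be the restricted supremum, so that $|B|\le M$. Draw $M$ design points, and let $D$ be the $M\times|B|$ matrix of basis values. Its rows are independent and isotropic, with squared norm at most $C|B|$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\|D\|_{\rm op}^2\le\sigma_0^{-2}:=CM\log J$ with probability $1-o(1)$.

Run Step 4 with $\sigma_0$ in place of $\sigma$. We still have $\gamma\le1$, and $Z^*$ is unchanged. Given $D$, the vector
$$
D\operatorname{vec}(X'_B)+N(0,\ I-\sigma_0^2DD^\top)
$$
has law $N(D\operatorname{vec}(Z^*_B),I)$. It is therefore a response vector from Model S, and Step 5 applies. ∎

## Appendix D. Proofs for the Applications

Multiplying a class by a constant changes $\operatorname{stat}$ and $\operatorname{comp}$ by at most constant factors.

### Proof of Corollaries 9, 10 and 11

For (1), put $k=\max_nk_n$. Every block in the class satisfies
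$$
h^2|S|\le k^{-2\beta}(|B|/|S|)^\pi\le k^{-(2\beta-N\pi)}|S|^{-\pi}.
$$
With $s=\max_ns_n$, we have $k\ge s$ and $|S|\ge s$. With $w=w(S)$, we have $k^N\ge w^2$ and $|S|\ge w$. Hence
$$
h^2|S|\le s^{-(2\beta-(N-1)\pi)},\qquad h^2|S|\le w^{-(4\beta/N-\pi)} .
$$
Both bounds are attained, up to constants, in boxes with all $k_n=k$. For $p\ge2$, take $S=B$. For $p<2$, take one fiber for the first bound and $s_n=\lfloor\sqrt k\rfloor$ for the second. Since $\sup_x\min\{x^{-a},\sigma^2x\}=\sigma^{2a/(a+1)}$, Theorem 6 gives Corollary 9.

For (2), a box containing a block of norm $\varepsilon$ has $k_n\le K_n(c\varepsilon)$ for all $n$. Conversely, for $\varepsilon\le1$, each mode has a level with $k_n\gtrsim K_n(\varepsilon)$ whose eigenvalues are at most $2\varepsilon^{-2}$. Filling the resulting box gives a block of norm $c\varepsilon$. This proves Corollary 10.

For Corollary 11, the suprema are attained by full boxes whose $N$ covariate levels have the same size. Thus
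$$
\operatorname{stat}\approx\sup_k\min\{k^{-2\beta},\sigma^2\max(g,k)\},\qquad
\operatorname{comp}\approx\sup_k\min\{k^{-2\beta},\sigma^2\sqrt g\,k^{N/2}\}.
$$
Evaluating them gives the stated rates. The lower bounds use rank-one tensors, which have the required double core form. ∎

### Proof of Corollary 8

Use vanishing moments in the finest mode and the $L^1$ bounds of Assumption 1 in the others. This gives $|z_i|\le C|B|^{-1/2}(\max_nk_n)^{-\beta}$ for a Hölder function. Its coefficient tensor therefore lies in $C\Theta(\alpha,\infty)$, and the truncation error has squared norm at most $1/M$, with $J=M^{O(1)}$.

The proofs of our upper bounds use boundedness only for the true $f$, so they apply here. Conversely, a tensor in $c\Theta(\alpha,\infty)$ supported on one box represents a function of Hölder norm at most one. Our lower bounds use only such tensors, of rank one. The computation above, with $\pi=0$, now gives parts 1 and 2.

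If $\beta\ge N/4$, a box attaining $\operatorname{comp}$ up to constants can be chosen with side $k\le M^{2/(4\beta+N)}$. Then $|B|\le M$, and Theorem 6(c) gives part 3.

Let $\beta<N/4$, and suppose an efficient estimator has risk at most $M^{-4\beta/(4\beta+N)-\delta}$ for infinitely many $M$. Fix $0<\lambda<2\gamma<2\beta$, with $\lambda$ close to $2\beta$. Take an XOR instance with $V=\lceil(CM)^{1/(N/2+\lambda)}\rceil$ variables and bias $\theta=V^{-\gamma}$.

Put $l=\lfloor(V/N)^{1/d}\rfloor$. Divide each mode into $l^d$ equal cubes, and identify the cubes of the $N$ modes with disjoint sets of variables. With probability $1-o(1)$, at least $2M$ equations contain one variable from each set. Keep $2M$ of them.

Fix a nonzero smooth bump $0\le\psi\le1$ supported inside the unit cube. Define
$$
a(y)=c\,l^{-\alpha}\prod_n\psi(ly_n\bmod1),\qquad f(y)=a(y)\prod_nu_{\text{cube of }y_n}.
$$
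This function has rank one and Hölder norm at most one. Its squared norm is of order $V^{-2\beta}$ and does not depend on $u$.

For an equation with label $\xi$, draw $y$ uniformly from its product of cubes. With $a=a(y)$, draw $x$ from the density
$$
\tfrac12\big(p_a(x)+p_{-a}(x)\big)\Big(1+\xi\,\operatorname{clip}_{[-1,1]}\big(\tanh(ax)/\theta\big)\Big).
$$
To sample it, draw $|x|$ from the symmetric mixture and then choose the sign.

Under the planted law, averaging over $\xi$ gives $p_{f(y)}(x)$ wherever the clipping is inactive. This includes $|x|\le\theta/a$, and $\theta/a\ge cV^{\beta-\gamma}$. So the $2M$ pairs follow Model S up to total variation $o(1)$. Under the null, $x$ is symmetric given $y$ and has second moment at most $2$.

Compute $\hat f$ from the first $M$ pairs. For $\lambda$ close enough to $2\beta$, its risk is $o(\|f\|^2)$, and $M\|f\|^2\to\infty$. Accept the null if $\hat f=0$. Otherwise, average $x\hat f(y)/\|\hat f\|$ over the other $M$ pairs.

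Given $\hat f$, this average has variance at most $2/M$. Its mean is zero under the null. Under Model S, its mean is at least $\|f\|/2$ with probability $1-o(1)$. Thresholding at $\|f\|/4$ therefore gives a successful test, contradicting Conjecture 2. ∎
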